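\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ph}{P^{\mathrm{ham}}}
\newcommand{\pc}{\operatorname{pc}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\tm}{\tilde m}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A phase transition in the convergence of $H$-property\\ beyond step-graphons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P_n(W)$ be the probability that a random graph on $n$ nodes sampled from a graphon $W$ has a cycle cover. For step-graphons, $P_n(W)$ is known to converge with an error that is exponentially small or $O(n^{-1/2})$. We study measurable graphons through a single function $m(M)$, the violation of Hall's condition when edges have capacity $M$. Suppose that $W$ is connected and not bipartite, that $m(M)\to0$, and that the points of degree at most $t$ have measure $o(t)$. If $m(M)=M^{-\beta+o(1)}$, then there is a transition at $\beta=1/2$. For $\beta>1/2$, $P_n(W)$ tends to a positive limit, the Gaussian measure of a cone that may be infinite dimensional. For $\beta<1/2$, $P_n(W)=\exp(-n^{1-2\beta+o(1)})$. The same holds for Hamilton cycles. Examples show that $P_n(W)$ need not converge at $\beta=1/2$, and that above the transition it can converge arbitrarily slowly.
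\end{abstract}

\section{Introduction and Main Result}

This paper concerns the probability $P_n(W)$ that a random graph $G_n$ sampled from a graphon $W$ can be covered by node-wise disjoint cycles. The graphon has the $H$-property if $P_n(W)\to1$. The question comes from structural system theory, where cycle covers govern whether a network topology can sustain stable dynamics~\cite{BCB,Bel}. For step-graphons, Belabbas, Chen and Ba\c{s}ar~\cite{BCB,BC} proved a zero-one law, which Chen~\cite{Chen} extended to digraphs and Hamilton cycles. In the residual case, where Hall's condition holds with equality, Gao and Chen~\cite{GC} showed that the limit is a Gaussian probability $p^*$. Gao, Hu and Chen~\cite{GHC} then bounded the rate of convergence and found two regimes, exponential and root $n$.

Less is known for measurable graphons. Hladk\'y, Hu and Piguet~\cite{HHP} determined the matching number of $G_n$ up to $o(n)$. Hladk\'y and Viswanathan~\cite{HV} determined when $G_n$ is connected with probability tending to one, and Garbe, Hladk\'y and Piga~\cite{GHP} did the same for Hamiltonicity. These results do not give the limit or the rate in the residual case. There, the outcome depends on the matching number to within $o(\sqrt n)$, and approximation by a fixed step-graphon, which costs order $n$, is too coarse.

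We show that the residual case is governed by one function, the Hall profile $m$. Suppose that $W$ is connected, is not bipartite, and has few points of small degree, and that $m(M)=M^{-\beta+o(1)}$ tends to zero. Our results, stated precisely in Subsection~\ref{ssec:main}, are as follows:
\begin{enumerate}
\item If $\beta>1/2$, then $P_n(W)$ converges to an explicit Gaussian probability $p^*>0$.
\item If $\beta<1/2$, then $P_n(W)=\exp(-n^{1-2\beta+o(1)})$, even when $p^*>0$. Every exponent in $(0,1)$ occurs.
\item If $\beta=1/2$, then $P_n(W)$ can have a limit strictly between $0$ and $p^*$, or no limit.
\end{enumerate}
The main step is an estimate, valid for every graphon, of the number of paths needed to cover $G_n$.

\vspace{.1cm}
\noindent\textit{Notation.} We write $\mu$ for the Lebesgue measure on $[0,1]$, and all sets are measurable. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$. The letter $C$ denotes absolute constants, which may change from line to line. For a signed measure $\cE$, we write $\cE(\varphi):=\int\varphi\,d\cE$, and $|\cE|$ is its total variation. For a kernel $L$, we write $L\varphi(x):=\int L(x,y)\varphi(y)\,dy$. We let $u_+:=\max\{u,0\}$.

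\subsection{Graphon, cycle cover, and key objects}

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. To sample $G_n\sim W$, take independent uniform variables $x_v$ and $U_{uv}=U_{vu}$ in $[0,1]$, one for each node and one for each pair of distinct nodes. Join $u$ and $v$ if $U_{uv}\le W(x_u,x_v)$. We call $x_v$ the \emph{coordinate} of $v$. Let
\[
P_n(W):=\bP(G_n\text{ has a cycle cover}),\qquad \Ph_n(W):=\bP(G_n\text{ is Hamiltonian}),
\]
so that $\Ph_n(W)\le P_n(W)$. Cycles have length at least $3$. A \emph{path cover} is a family of node-wise disjoint paths that visit every node, where a single node counts as a path. Let $\pc(G)$ be the least size of a path cover of $G$. Further, let
\[
e(S,T):=\iint_{S\times T}W,\qquad d(x):=\int W(x,y)\,dy,\qquad g(t):=\mu\{x\mid d(x)\le t\}.
\]

Hall's condition for $W$ says that $e(S,T)=0$ implies $\mu(S)+\mu(T)\le1$. The first key object quantifies it.

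\begin{definition}[Hall profile]
The {\bf Hall profile} of $W$ is the nonincreasing function
\[
m(M):=\sup_{S,T\subseteq[0,1]}\big\{\mu(S)+\mu(T)-1-M\,e(S,T)\big\}\in[0,1],\qquad M\ge1.
\]
The associated {\bf Hall exponent} and {\bf Hall integral} are
\[
\beta:=\liminf_{M\to\infty}\frac{\log(1/m(M))}{\log M}\in[0,\infty],\qquad
J(n):=1+\int_1^n m(M)\sqrt{\frac{\log M}{M}}\,dM .
\]
\end{definition}

The second key object records the cases of equality in Hall's condition.

\begin{definition}[Tight pair]
A pair $(S,T)$ is {\bf tight} if $e(S,T)=0$ and $\mu(S)+\mu(T)=1$. It is {\bf trivial} if $S$ or $T$ is null. We let $\cT$ be the set of functions $1-\one_S-\one_T$, where $(S,T)$ ranges over the nontrivial tight pairs.
\end{definition}

Every $f\in\cT$ takes values in $\{-1,0,1\}$ and satisfies
\begin{equation}\label{eq:tight}
\int f=0,\qquad f(x)+f(y)\ge0\quad\text{for a.e.\ $(x,y)$ with $W(x,y)>0$}.
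\end{equation}

\begin{definition}[Gaussian value]
Let $\xi$ be the centered Gaussian process on $L^2[0,1]$ with $\bE\,\xi(f)\xi(f')=\int ff'$. The {\bf Gaussian value} of $W$ is
\[
p^*:=\inf\big\{\bP(\xi(f)\ge0\text{ for all }f\in\cT_0)\ \big|\ \cT_0\subseteq\cT\text{ is finite}\big\}.
\]
\end{definition}

\subsection{Main result}\label{ssec:main}

We use three conditions:
\begin{description}[leftmargin=2em]
\item[\it $A$:] $W$ is connected and not bipartite, i.e., $e(S,S^c)>0$ whenever $0<\mu(S)<1$, and $e(S,S)+e(S^c,S^c)>0$ for all $S$.
\item[\it $B'$:] $m(M)\to0$ as $M\to\infty$.
\item[\it $D$:] $g(t)=o(t)$ as $t\to0$.
\end{description}
For a step-graphon with connected skeleton graph, $A$ and $B'$ are the conditions of the same names in~\cite{GHC}, and under $B'$ the profile vanishes for large $M$. Condition $D$ is the one needed for $G_n$ to be connected w.h.p.~\cite{HV}. It holds whenever $d$ is bounded away from zero.

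\begin{theorem}[Main Theorem]\label{thm:main}
Let $W$ be a graphon. Then the following hold:
\begin{enumerate}
\item For every $n$,
\[
P_n(W)\le\exp\big(-n\,m(n)^2/2\big).
\]
Moreover, $\limsup_{n}P_n(W)\le p^*$.
\item For every $n$,
\[
n\,m(n)\le\bE\pc(G_n)\le C\sqrt n\,J(n).
\]
\item If $W$ satisfies Conditions $A$, $B'$ and $D$, then there is a constant $c=c(W)$ such that, for all large $n$,
\[
\Ph_n(W)\ge\exp\big(-c\,J(n)^2\big).
\]
\item If $W$ satisfies Conditions $A$, $B'$ and $D$, and if $J$ is bounded, then
\[
\lim_{n\to\infty}P_n(W)=\lim_{n\to\infty}\Ph_n(W)=p^*>0.
\]
\end{enumerate}
\end{theorem}

If $\beta>1/2$, then $J$ is bounded. If $\beta<1/2$, then $J(n)\le n^{1/2-\beta+o(1)}$, while $m(n)\ge n^{-\beta-o(1)}$ along a subsequence. This gives the transition.

\begin{corollary}\label{cor}
Let $W$ satisfy Conditions $A$, $B'$ and $D$. If $\beta>1/2$, then $P_n(W)\to p^*>0$. If $\beta<1/2$, then
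\[
P_n(W)\ge\exp\big(-n^{1-2\beta+o(1)}\big),
\]
with equality along a subsequence, and along all $n$ if the $\liminf$ defining $\beta$ is a limit. The same statements hold for $\Ph_n(W)$.
\end{corollary}

The next result shows what can happen below, at, and above the transition.

\begin{theorem}\label{thm:examples}
Each of the following occurs for some graphon with $d\ge1/3$ and $p^*=1/2$ that satisfies Conditions $A$, $B'$ and $D$:
\begin{enumerate}
\item $m(M)=\Theta(M^{-\beta})$, for any prescribed $\beta\in(0,1)$.
\item $m(M)=\Theta(M^{-1/2})$, and $P_n(W)$ tends to any prescribed value in $(0,1/2)$, while $\Ph_n(W)$ tends to a strictly smaller value.
\item $m(M)=\Theta(M^{-1/2})$, and $P_n(W)$ does not converge.
\item $m(M)=O(1/M)$, and $p^*-P_n(W)\ge\epsilon_n$ for infinitely many $n$, where $\epsilon_n\to0$ is any prescribed sequence.
\end{enumerate}
\end{theorem}

\begin{remark}
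In item~4 of Theorem~\ref{thm:main}, $p^*=1$ if $\cT$ is empty, and $p^*\le1/2$ otherwise. The case $p^*=1$ is covered by~\cite{GHP}, and the limit of $P_n(W)$ for step-graphons is due to~\cite{GC}. Our proof uses neither result. Theorem~\ref{thm:main} remains true, with the same proof, if an edge is allowed to count as a cycle of length $2$.
\end{remark}

\begin{remark}
The proof borrows several ideas. Matching random points one scale at a time goes back to Ajtai, Koml\'os and Tusn\'ady~\cite{AKT}; see also~\cite{LS}. The two bounds in item~2 are analogous to those of Sudakov and Dudley for Gaussian processes~\cite{Tal}. Pushing a leftover into smaller and smaller sets is the principle of iterative absorption~\cite{BGKLMO}. We also use soft local times~\cite{PT}, P\'osa rotations~\cite{Posa} and robust expanders~\cite{KOT}. The new ingredient is the construction in Subsection~\ref{ssec:cover}. It needs no geometry: the scales are fractional matchings of different densities, which need not be related to one another.
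\end{remark}

Section~\ref{sec:proof} proves Theorem~\ref{thm:main}. After the preliminaries in Subsection~\ref{ssec:prelim}, we prove item~1 in Subsection~\ref{ssec:upper} and item~2 in Subsection~\ref{ssec:cover}. Subsection~\ref{ssec:close} turns a path cover into a Hamilton cycle, and Subsection~\ref{ssec:lower} deduces items~3 and~4. Section~\ref{sec:examples} proves Theorem~\ref{thm:examples}, and Section~\ref{sec:conclusions} concludes.

\section{Proof of the Main Theorem}\label{sec:proof}

\subsection{Preliminaries}\label{ssec:prelim}

\subsubsection{On fractional matchings of bounded density}

If $0\le K\le MW$ and both marginals of $K$ are at most $1$, then $\iint K\le\mu(S^c)+\mu(T^c)+Me(S,T)$ for all $S,T$. Hence,
\begin{equation}\label{eq:weakduality}
m(M)\le1-\iint K.
\end{equation}
The converse is a standard continuous max-flow min-cut theorem. Let $\tm(M):=\max\{m(M),1/M\}$.

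\begin{lemma}\label{lem:flow}
For each $M\ge1$, there is a symmetric kernel $K$, with $0\le K\le MW$, such that $\theta(x):=1-\int K(x,y)\,dy$ is nonnegative for all $x$ and $\int\theta=\tm(M)$.
\end{lemma}

\begin{proof}
For a kernel $0\le K\le MW$ with marginals $k_1,k_2$, let
\begin{align*}
\Psi(K)&:=\iint K-\int(k_1-1)_+-\int(k_2-1)_+\\
&=\min_{a,b}\Big\{\int a+\int b+\iint K(x,y)\big(1-a(x)-b(y)\big)\Big\},
\end{align*}
where $a,b$ range over the functions with values in $[0,1]$. These kernels form a weakly compact convex subset of $L^2$. By the minimax theorem,
\[
\max_K\Psi(K)=\inf_{a,b}\Big\{\int a+\int b+M\iint W(x,y)\big(1-a(x)-b(y)\big)_+\Big\}.
\]
The expression in braces is the average over $u\in[0,1]$ of $2-\mu(S_u)-\mu(T_u)+Me(S_u,T_u)$, where $S_u:=\{a<u\}$ and $T_u:=\{b<1-u\}$. It is therefore at least $1-m(M)$.

Take a maximizer $K$. Scale down its rows, and then its columns, wherever their integrals exceed $1$. The remaining mass is at least $\Psi(K)$. Now symmetrize, and multiply by a constant at most $1$ to make the mass $1-\tm(M)$. Setting a null set of rows and columns to zero gives $\theta\ge0$ everywhere.
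\end{proof}

\subsubsection{On tight pairs}

The distance between two pairs of sets is $\mu(S\triangle S')+\mu(T\triangle T')$. Let $\omega(t):=\inf_M\{m(M)+Mt\}$. Then
\begin{equation}\label{eq:omega}
e(S,T)\le t\quad\Longrightarrow\quad\mu(S)+\mu(T)\le1+\omega(t).
\end{equation}
Under Condition $B'$, we have $\omega(t)\to\omega(0)=0$ as $t\to0$.

\begin{lemma}\label{lem:compact}
Let $W$ satisfy Condition $B'$. Then the following hold:
\begin{enumerate}
\item For every $\zeta>0$, there exist $\gamma>0$ and a finite set $\cP_0$ of tight pairs such that every pair with $e(S,T)\le\gamma$ and $\mu(S)+\mu(T)\ge1-\gamma$ is within distance $\zeta$ of $\cP_0$.
\item If $W$ also satisfies $A$ and $D$, then there is a $\kappa\in(0,1]$ such that $\int f(x)d(x)\,dx\ge\kappa$ for all $f\in\cT$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $e(S_k,T_k)\to0$ and $\liminf(\mu(S_k)+\mu(T_k))\ge1$. Along a subsequence, $\one_{S_k}$ and $\one_{T_k}$ have weak limits $s$ and $t$. Since $W$ defines a compact operator on $L^2$, we have $\iint W(x,y)s(x)t(y)=0$. So $S:=\{s>0\}$ and $T:=\{t>0\}$ satisfy $e(S,T)=0$, and
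\[
\mu(S)+\mu(T)\le1\le\int s+\int t.
\]
This forces $s=\one_S$ and $t=\one_T$. Thus $(S,T)$ is tight, and the convergence holds in $L^1$. In particular, the tight pairs form a compact set. Item~1 follows by taking $\cP_0$ to be a $\zeta/2$-net of this set.

For item~2, let $(S,T)$ be a nontrivial tight pair. Almost every $x\in S$ has $d(x)\le1-\mu(T)=\mu(S)$, so $g(\mu(S))\ge\mu(S)$. By Condition $D$, $\mu(S)$ is bounded away from zero, and likewise $\mu(T)$. Hence $\cT$ is compact in $L^1$, and it suffices to prove positivity for each $f\in\cT$.

By~\eqref{eq:tight}, $2\int f(x)d(x)\,dx=\iint W(x,y)(f(x)+f(y))\ge0$. Equality would give $f(x)=-f(y)$ a.e.\ on $\{W>0\}$. By connectedness, either $f=0$ a.e.\ or $|f|=1$ a.e. In the first case $T=S^c$, so $W$ is disconnected. In the second, $W$ is bipartite. Both contradict Condition $A$.
\end{proof}

\subsubsection{On soft local times and robust expanders}

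The next lemma extracts independent points with prescribed laws from one Poisson process.

\begin{lemma}\label{lem:slt}
Let $\Sigma=[0,1]^k$, let $\Pi$ be a unit-rate Poisson process on $\Sigma\times(0,\infty)$, and let $\rho_1,\dots,\rho_r$ be probability densities on $\Sigma$. One can select distinct points $(z_j,t_j)\in\Pi$, for $j=1,\dots,r$, such that the $z_j$ are independent with densities $\rho_j$ and, for all $h>0$,
\[
\bE\,\#\{j\mid t_j>h\}=\int_\Sigma\bE\Big(\sum_{j}\eta_j\rho_j(z)-h\Big)_+dz,
\]
where the $\eta_j$ are independent exponential variables of mean $1$.
\end{lemma}

\begin{proof}
Set $\Gamma_0:=0$ and $\Gamma_j:=\Gamma_{j-1}+\eta_j\rho_j$, where $\eta_j$ is the least number for which the graph of $\Gamma_j$ reaches a point $(z_j,t_j)$ of $\Pi$ not selected before. Popov and Teixeira~\cite[Section~4]{PT} show that the $\eta_j$ and $z_j$ are all independent, with the stated laws. Since $t_j=\Gamma_j(z_j)$,
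\[
\bP(t_j>h)=\int\rho_j(z)\,\bP(\Gamma_j(z)>h)\,dz=\int\bE\big[(\Gamma_j(z)-h)_+-(\Gamma_{j-1}(z)-h)_+\big]dz.
\]
The last step is the identity $\bE\psi'(\eta_j)=\bE\psi(\eta_j)-\psi(0)$ for $\psi(u)=(\Gamma_{j-1}(z)+u\rho_j(z)-h)_+$. Now sum over $j$.
\end{proof}

A digraph on $N$ nodes is a \emph{robust $(\nu,\tau)$-outexpander} if, for every node set $S$ with $\tau N<|S|<(1-\tau)N$, at least $|S|+\nu N$ nodes have $\nu N$ or more in-neighbors in $S$.

\begin{lemma}[K\"uhn, Osthus and Treglown~\cite{KOT}]\label{lem:KOT}
For every $\alpha>0$, there is a $\tau>0$ such that the following holds for each $\nu\in(0,\tau]$ and all large $N$. Every robust $(\nu,\tau)$-outexpander on $N$ nodes whose in- and out-degrees are at least $\alpha N$ has a Hamilton cycle.
\end{lemma}

\subsection{On the upper bounds}\label{ssec:upper}

Here we prove item~1 of Theorem~\ref{thm:main} and the first inequality of item~2.

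The bipartite double cover of $G_n$ has a left and a right copy of each node, with the left copy of $u$ joined to the right copy of $v$ whenever $u$ and $v$ are adjacent. Let $\df(G_n)$ be $n$ minus its matching number. Orienting paths and cycles shows that $\df(G_n)\le\pc(G_n)$, and that $\df(G_n)=0$ if $G_n$ has a cycle cover.

For node sets $X,Y$, let $e_G(X,Y)$ be the number of adjacent ordered pairs in $X\times Y$. A matching in the double cover has at most $(n-|X|)+(n-|Y|)+e_G(X,Y)$ edges. Take for $X$ and $Y$ the nodes with coordinates in $S$ and $T$, take expectations, and optimize over $S,T$. This gives
\[
\bE\pc(G_n)\ge\bE\df(G_n)\ge n\,m(n).
\]
The graph is a function of the $n$ independent variables $(x_v,(U_{uv})_{u<v})$. Changing one of them affects only the edges at one node, so it changes $\df(G_n)$ by at most $2$. By McDiarmid's inequality,
\[
P_n(W)\le\bP(\df(G_n)=0)\le\exp\big(-n\,m(n)^2/2\big).
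\]

Next, let $f\in\cT$. If $G_n$ has a cycle cover, then summing~\eqref{eq:tight} over its edges gives $\sum_vf(x_v)\ge0$, almost surely. Applying the central limit theorem to finitely many such $f$ at a time yields $\limsup_nP_n(W)\le p^*$. \qed

\subsection{On covering the graph by few paths}\label{ssec:cover}

The \emph{end measure} of a family of disjoint paths puts a unit mass at the coordinate of each end of each path. A path with a single node contributes twice. If $\cE$ is the end measure of a path cover, then
\begin{equation}\label{eq:ends}
\cE(f)=2\sum_vf(x_v)-\sum_{(u,v)\text{ in the cover}}\big(f(x_u)+f(x_v)\big).
\end{equation}

We first fix the scales. Let $\lambda\ge400$, and let $n$ be large in terms of $\lambda$ alone. Let $R$ be the largest integer with $(2/3)^Rn/3\ge\lambda\sqrt n$. Split the nodes into fixed groups $V_0,\dots,V_R$ whose sizes $N_i$ are proportional to $(2/3)^i$, up to rounding. Then
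\[
1.49\le N_{i-1}/N_i\le1.51,\qquad \lambda\sqrt n-1\le N_R\le2\lambda\sqrt n.
\]
Define $M_i$ and $\ell$ by
\begin{equation}\label{eq:scales}
N_i=200\sqrt{nM_i\log M_i},\qquad\ell=\ell(n,\lambda):=\sum_{i=1}^RN_i\,\tm(M_i).
\end{equation}
We have $3\le M_i\le n$. Since $(\log M)/M$ decreases for $M\ge3$, we also have $M_{i-1}\ge1.4M_i$. Comparing the $i$-th term of $\ell$ with an integral over $[M_i/1.4,M_i]$ gives
\begin{equation}\label{eq:ell}
\ell\le C\sqrt n\int_{M_R/1.4}^n\tm(M)\sqrt{\frac{\log M}{M}}\,dM\le C\sqrt n\,J(n).
\end{equation}
Note also that $\ell\ge N_R/M_R\ge\sqrt n/\lambda$.

\begin{proposition}\label{prop:cover}
Let $W$ be any graphon. Using auxiliary randomness, one can construct a path cover of $G_n$ whose end measure is a sum $\cE=\cE^{\rm reg}+\cE^{\rm exc}$ of nonnegative measures with the following properties:
\begin{enumerate}
\item $|\cE^{\rm reg}|\le4\lambda\sqrt n$ and $\bE|\cE^{\rm exc}|\le C\ell$.
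\item For each fixed set $B$, w.h.p.\ $\cE^{\rm reg}(B)\le C\lambda\sqrt n\,\mu(B)+4\log n$.
\item For each fixed $f\in\cT$, w.h.p.\ $\cE(f)\ge2\sum_vf(x_v)-C\ell$.
\end{enumerate}
\end{proposition}

With $\lambda=400$, item~1 and~\eqref{eq:ell} give $\bE\pc(G_n)\le C\sqrt nJ(n)$. For bounded $n$ this is trivial, since $J\ge1$. So the proposition completes item~2 of Theorem~\ref{thm:main}. We prove it in the rest of this subsection.

\subsubsection{The construction}

Let $K_i$ and $\theta_i$ be given by Lemma~\ref{lem:flow} for $M=M_i$, and let
\[
L_i(x,y):=K_i(x,y)+\theta_i(x)\theta_i(y)/\tm(M_i).
\]
Then $L_i$ is symmetric, $0\le L_i\le2M_i$, and $\int L_i(x,y)\,dy=1$ for every $x$.

We build paths out of \emph{links}, a few of which may fail to be edges of $G_n$. After stage $i$, there are exactly $N_i$ \emph{active} paths, and we write $\cE_i$ for their end measure. At stage $0$, the active paths are the single nodes of $V_0$. Let $\cF_i$ be the $\sigma$-algebra generated by the variables used up to stage $i$. Stage $i\ge1$ has four steps.
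\begin{enumerate}
\item Each active path $j$ independently chooses one of its two ends $u_j$ and one of two colors, uniformly at random. Let $u_j'$ be its other end.
\item Associate to each $v\in V_i$ the vector $(x_v,(U_{uv})_{u\in V_0\cup\dots\cup V_{i-1}})$. These vectors are i.i.d.\ uniform in a cube $\Sigma$ and independent of $\cF_{i-1}$. Attach them to the first $N_i$ points of a new unit-rate Poisson process on $(0,\infty)$, and attach independent uniform dummy vectors to the later points. The result is a unit-rate Poisson process $\Pi$ on $\Sigma\times(0,\infty)$.
\item For each color separately, apply Lemma~\ref{lem:slt} to $\Pi$ and the densities
\[
\rho_j\big(y,(U_u)_u\big):=2M_i\,\one\big\{U_{u_j}\le L_i(x_{u_j},y)/(2M_i)\big\},
\]
where $j$ runs over the paths of that color. Let $y_j$ be the first entry of the selected vector $z_j$. It has density $L_i(x_{u_j},\cdot)$. Call $z_j$ \emph{genuine} if its entry $U_{u_j}$ is at most $K_i(x_{u_j},y_j)/(2M_i)$. This fails with probability $\theta_i(x_{u_j})$.
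\item If $z_j$ is the vector of a node $v\in V_i$, link $u_j$ to $v$. If it is a dummy, \emph{retire} path $j$.
\end{enumerate}
Each old path gets at most one link, and each $v\in V_i$ gets at most one link of each color. So the nodes of $V_i$ lie on $N_i$ distinct paths, and these are the new active paths. A genuine link is an edge of $G_n$, because $K_i\le M_iW$.

Let $\Phi_i$ be the number of paths retired at stage $i$. Writing $[x]$ for the unit mass at $x$, we have
\begin{equation}\label{eq:recursion}
\cE_i=\sum_j[x_{u_j'}]-\sum_j[y_j]+2\sum_{v\in V_i}[x_v]+\Delta_i,\qquad|\Delta_i|\le2\Phi_i.
\end{equation}
Here $j$ runs over all $N_{i-1}$ paths, and $\Delta_i$ cancels the terms of the retired ones.

After stage $R$, take all active and retired paths and delete the links that are not genuine. This is the path cover. We set $\cE^{\rm reg}:=\cE_R$. The remainder $\cE^{\rm exc}$ has two unit masses for each retired path and two for each deleted link.

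\subsubsection{Two estimates}

The first estimate says that the active ends do not concentrate on small sets.

\begin{lemma}\label{lem:domination}
If $0\le h\le1$, then $\bE\exp(\cE_i(h)/4)\le\exp(CN_i\int h)$.
\end{lemma}

\begin{proof}
We have $\cE_i\le\sum_j[x_{u_j'}]+2\sum_{v\in V_i}[x_v]$, and all terms on the right are independent given $\cF_{i-1}$. For $0\le\varphi\le1/4$, we have $(e^\varphi-1)/2\le0.6\varphi$ and $e^{2\varphi}-1\le3\varphi$. Hence
\[
\bE\big[e^{\cE_i(\varphi)}\mid\cF_{i-1}\big]\le\exp\Big(\cE_{i-1}(0.6\varphi)+3N_i\int\varphi\Big).
\]
Iterate, starting from $\varphi=h/4$. The sum $\sum_k0.6^kN_{i-k}$ is at most $CN_i$, because $0.6\cdot1.51<1$.
\end{proof}

The second estimate is the main one. By~\eqref{eq:recursion}, a fluctuation of $\cE_{i-1}$ is passed on to $\cE_i$ through the operator $(I-L_i)/2$. This operator is a contraction and annihilates constants. So fluctuations are not amplified from stage to stage, whatever the kernels are.

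\begin{lemma}\label{lem:retired}
We have $\sum_{i=1}^R\bE\Phi_i\le CN_RM_R^{-10}$.
\end{lemma}

\begin{proof}
\emph{Step 1: one stage.} For $\|\varphi\|_\infty\le1/8$, let
\[
Q_k\varphi:=\tfrac12(\varphi-L_k\varphi)+2\varphi^2+2L_k(\varphi^2).
\]
We claim that
\begin{equation}\label{eq:onestep}
\bE\big[e^{\cE_k(\varphi)-\Delta_k(\varphi)}\mid\cF_{k-1}\big]\le\exp\Big(\cE_{k-1}(Q_k\varphi)+2N_k\int\varphi+16N_k\int\varphi^2\Big).
\end{equation}
By~\eqref{eq:recursion}, the exponent on the left is $X_0+X_1+X_2+X_3$. Here $X_0:=\sum_j\varphi(x_{u_j'})$, the terms $X_1$ and $X_2$ are the sums of $-\varphi(y_j)$ over the two colors, and $X_3:=2\sum_{v\in V_k}\varphi(x_v)$. Given $\cF_{k-1}$, each $X_a$ is a sum of independent terms of absolute value at most $1/4$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the quantity $\frac14\log\bE[e^{4X_a}\mid\cF_{k-1}]$ is at most
\[
\begin{cases}
\cE_{k-1}\big(\tfrac12\varphi+2\varphi^2\big)&\text{for }a=0,\\
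\cE_{k-1}\big(-\tfrac14L_k\varphi+L_k(\varphi^2)\big)&\text{for }a=1,2,\\
2N_k\int\varphi+16N_k\int\varphi^2&\text{for }a=3.
\end{cases}
\]
H\"older's inequality now gives~\eqref{eq:onestep}. The bound also holds for $k=0$, with $\cE_{-1}=\Delta_0=0$.

\emph{Step 2: all earlier stages.} Fix $i\ge1$ and $y\in[0,1]$. Let
\[
s:=\frac{N_i}{400\,nM_i},\qquad s':=\frac{s}{4(1-2M_is)}\le0.251\,s.
\]
By~\eqref{eq:scales}, $sN_i=100\log M_i$. Define deterministic functions $\varphi_{i-1}^y:=s'L_i(\cdot,y)$ and $\varphi_{k-1}^y:=Q_k\varphi_k^y$ for $k=i-1,\dots,1$. Pointwise,
\[
|Q_k\varphi|\le\big(1+4\|\varphi\|_\infty\big)\,\tfrac12\big(|\varphi|+L_k|\varphi|\big).
\]
Also, $\|\varphi_{i-1}^y\|_\infty\le(2/3)^i/400$ and $i(2/3)^i\le1$. By induction, each factor $1+4\|\varphi_k^y\|_\infty$ is at most $1+(2/3)^i/50$, and the product of these bounds is at most $2$. Since every $L_k$ is doubly stochastic, we obtain for all $k<i$ and all $x$ that
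\begin{equation}\label{eq:norms}
\|\varphi_k^y\|_\infty\le\tfrac18,\qquad\int(\varphi_k^y)^2\le8M_is'^2,\qquad\int|\varphi_k^y(x)|\,dy\le2s'.
\end{equation}
Moreover, $\int\varphi_{i-1}^y=s'$ and $\int\varphi_{k-1}^y=4\int(\varphi_k^y)^2$. Let $D^y:=\sum_{k<i}\Delta_k(\varphi_k^y)$. Iterating~\eqref{eq:onestep} and using $\sum_kN_k=n$, we get
\begin{equation}\label{eq:mgf}
\bE\exp\big(\cE_{i-1}(\varphi_{i-1}^y)-D^y\big)\le\exp\big(2N_{i-1}s'+192\,nM_is'^2\big)\le\exp(0.8\,sN_i).
\end{equation}

\emph{Step 3: the retired paths.} Fix a color. By Lemma~\ref{lem:slt}, the expected number of paths of this color with $t_j>0.9N_i$ is $\int\bE(\Gamma^y-0.9N_i)_+\,dy$, where $\Gamma^y:=\sum_j\eta_j\rho_j(y,U)$. The sum is over the paths of this color, and $U$ is an independent uniform vector.

Given $\cF_{i-1}$, the active paths contribute independently to $\Gamma^y$. A path whose ends have coordinates $a$ and $b$ contributes $2M_i\eta_j$ with probability $(L_i(a,y)+L_i(b,y))/(8M_i)$, and contributes $0$ otherwise. Therefore
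\[
\bE[e^{s\Gamma^y}\mid\cF_{i-1}]\le\exp\big(\cE_{i-1}(\varphi_{i-1}^y)\big).
\]
Together with~\eqref{eq:mgf} and the inequality $u_+\le e^{su}/s$, this gives
\[
\bE\big(\Gamma^y-D^y/s-0.9N_i\big)_+\le s^{-1}e^{-0.1sN_i}\le N_iM_i^{-10}.
\]
By~\eqref{eq:recursion} and~\eqref{eq:norms}, we also have $\int|D^y|\,dy\le4s'\sum_{k<i}\Phi_k$.

A retired path has $t_j>0.9N_i$, unless the $N_i$-th Poisson point lies below $0.9N_i$. The latter event has probability exponentially small in $N_i\ge\sqrt n$. Adding the two colors, we conclude that
\[
\bE\Phi_i\le3N_iM_i^{-10}+3\sum_{k<i}\bE\Phi_k.
\]
Hence $\sum_i\bE\Phi_i\le3\sum_i4^{R-i}N_iM_i^{-10}$. This is at most $CN_RM_R^{-10}$, because $4\cdot1.51<1.4^{10}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
We have $|\cE^{\rm reg}|=2N_R\le4\lambda\sqrt n$. By Lemma~\ref{lem:domination} and Jensen's inequality, the expected number of links of stage $i$ that are not genuine is at most
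\[
\tfrac12\bE\,\cE_{i-1}(\theta_i)\le CN_i\tm(M_i).
\]
With Lemma~\ref{lem:retired} and $\ell\ge N_R/M_R$, this proves item~1. Item~2 follows from Lemma~\ref{lem:domination} and Markov's inequality.

For item~3, let $c_i$ be the sum of $f(x_{u_j})+f(y_j)$ over the genuine $z_j$ of stage $i$. By~\eqref{eq:tight}, its terms lie in $[0,2]$ almost surely. Its mean given $\cF_{i-1}$ is $\cE_{i-1}(h_i)$, where
\[
h_i(x):=\tfrac12\int K_i(x,y)\big(f(x)+f(y)\big)_+dy\in[0,1].
\]
Again by~\eqref{eq:tight}, $\int h_i=\int(1-\theta_i)f\le\tm(M_i)$. Apply Lemma~\ref{lem:domination} to $h_i$, and then the Chernoff bound to each color. This gives $c_i\le C(N_i\tm(M_i)+\log n)$ with probability $1-O(1/n)$. Since $R=O(\log n)$ and $\ell\ge\sqrt n/\lambda$, w.h.p.\ $\sum_ic_i\le C\ell$. Item~3 now follows from~\eqref{eq:ends}.
\end{proof}

\subsection{On closing the paths into a Hamilton cycle}\label{ssec:close}

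We now show that a reserved set $F$ of nodes can join the paths into one cycle, provided that the ends satisfy finitely many inequalities. For later use, we allow a slightly more general random graph $G$ on $n$ nodes. Its coordinates are independent, all but $o(n)$ of them are uniform, and the others have densities bounded by a constant. Its edges are drawn from $W$ as before.

\begin{proposition}\label{prop:close}
Let $W$ satisfy Conditions $B'$ and $D$, and let $\epsilon,b\in(0,1)$. There exist $\Lambda>0$, a finite set $\cT_0\subseteq\cT$, and a finite family $\cB$ of sets of measure at most $b$ with the following property.

Let $\sqrt n\le p=o(n)$, and let $F$ be a fixed set of $N=\lfloor\Lambda p\rfloor$ nodes with uniform coordinates. Then w.h.p.\ the following implication holds. If $G-F$ has a cover by at most $p$ paths whose end measure satisfies
\begin{equation}\label{eq:closing}
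\cE(f)\ge100\epsilon p\quad\text{for all }f\in\cT_0,\qquad\cE(B)\le\epsilon p\quad\text{for all }B\in\cB,
\end{equation}
then $G$ is Hamiltonian.
\end{proposition}

\begin{proof}
\emph{Step 1: constants.} Choose $t_0\in(0,1)$ such that $g(t)\le t/100$ for $t\le t_0$. Choose $\zeta\in(0,t_0/6]$ with $\omega(3\zeta)\le b$. Take $\gamma$ and $\cP_0$ from Lemma~\ref{lem:compact}. We may assume that $\cP_0$ contains $(\varnothing,[0,1])$ and is closed under swapping the two sets. Let $\cT_0$ consist of the functions of its nontrivial pairs.

Take $\Lambda$ so large that $\delta:=100/\Lambda$ satisfies
\[
\delta\le\min\{\zeta,\gamma\},\qquad g(2\delta)\le\min\{b,\epsilon/(4\Lambda)\}.
\]
Condition $D$ makes this possible. Let $\cB$ consist of $\{d\le2\delta\}$ and the sets
\[
B(S_0,T_0):=\Big\{x\notin S_0\ \Big|\ \int_{T_0}W(x,y)\,dy\le3\zeta\Big\},\qquad(S_0,T_0)\in\cP_0.
\]
Applying~\eqref{eq:omega} to the pair $(S_0\cup B(S_0,T_0),T_0)$ shows that $\mu(B(S_0,T_0))\le b$. Finally, choose $\sigma\in(0,\epsilon/(10\Lambda)]$ with $\omega(2\sigma)\le\epsilon/\Lambda$.

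\emph{Step 2: typical properties.} Let $F(B)$ be the set of nodes of $F$ with coordinates in $B$. Assign to the node with the $k$-th smallest coordinate in $F$ the interval $[(k-1)/N,k/N)$. For $X\subseteq F$, let $\widetilde X$ be the union of the intervals of its nodes. The following hold w.h.p.:
\begin{enumerate}[label=(\roman*)]
\item Every node $u$ has degree $nd(x_u)+o(n)$, and has $N\int_{T_0}W(x_u,y)\,dy+o(N)$ neighbors in $F(T_0)$ for each $(S_0,T_0)\in\cP_0$. Also, $|F(\{d\le t\})|=Ng(t)+o(N)$, uniformly in $t$.
\item For all $X,Y\subseteq F$, we have $e_G(X,Y)=N^2e(\widetilde X,\widetilde Y)+o(N^2)$. Also, $\mu(\widetilde{F(S_0)}\triangle S_0)=o(1)$ for each $(S_0,T_0)\in\cP_0$.
\item For each integer $1\le k\le\delta n$, fewer than $k$ nodes have degree at most $k$.
\end{enumerate}
Property~(i) follows from Hoeffding's inequality and the Glivenko--Cantelli theorem. Property~(ii) is the usual convergence of a sorted sample in cut norm. For the coordinates, approximate $W$ and $\one_{S_0}$ in $L^1$ by continuous functions. For the edges, use Hoeffding's inequality and a union bound over the $4^N$ pairs $X,Y$.

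For~(iii), the Chernoff bound shows that the expected number of nodes $v$ with degree at most $nd(x_v)/2$ is $O(n\int e^{-nd(x)/10}dx)$. This is $o(1)$ by Condition $D$. Next, let $k\le\delta n$ be a power of two. The number of nodes with $d(x_v)\le4k/n$ is a sum of independent indicators, with mean $a_k\le2ng(4k/n)\le0.08k$. It is at least $k$ with probability at most $(3a_k/k)^k\le4^{-k}$. Since $a_k\to0$ for each fixed $k$, these probabilities sum to $o(1)$. So w.h.p., for each such $k$, fewer than $k$ nodes have degree below $2k$. This implies~(iii).

The rest of the proof is deterministic.

\emph{Step 3: moving the ends.} Add the nodes of $F$ to the given cover as one-node paths. Call an end \emph{low} if its degree in $G$ is at most $\delta n$. By~(i) and~\eqref{eq:closing}, there are at most $2\epsilon p$ low ends, counted with multiplicity.

Let $u$ be a low end of a path $P$. If $u$ is adjacent to an end of another path, join the two paths. Otherwise, orient all paths, with $P$ directed toward $u$. Each neighbor $v$ of $u$ then has a successor $v^+$. Replacing the edge $(v,v^+)$ by $(v,u)$ gives a path cover in which the end $u$ is replaced by $v^+$. The nodes $v^+$ are distinct, so by~(iii) one of them has larger degree than $u$, and we make that replacement. Repeating this, we either remove the low end together with one other end, or replace it by an end that is not low.

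After all low ends are treated, the multiset of ends has changed by at most $4\epsilon p$ elements. By~(i), every end $u$ now has $d(x_u)\ge\delta/2$. Let $F'$ be the set of nodes of $F$ that form one-node paths, and call all other paths \emph{old}. Let $q$ be the number of old paths and $\cE'$ their end measure. Then
\begin{equation}\label{eq:changes}
|F\setminus F'|\le4\epsilon p,\qquad|\cE'-\cE|\le12\epsilon p,\qquad q\le7p.
\end{equation}

\emph{Step 4: a digraph of paths.} Orient the old paths so that, for each $(S_0,T_0)\in\cP_0$,
\begin{equation}\label{eq:orient}
\#\{\text{last nodes in }S_0\}+\#\{\text{first nodes in }T_0\}\le\tfrac12\cE'(\one_{S_0}+\one_{T_0})+\epsilon p.
\end{equation}
Here the counts are over old paths, and a node is in a set if its coordinate is. For large $p$, a random orientation satisfies~\eqref{eq:orient} with positive probability, by Chebyshev's inequality.

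Form a digraph on all $N':=|F'|+q$ paths, with an arc from $P$ to $P'\ne P$ if the last node of $P$ is adjacent to the first node of $P'$. A Hamilton cycle of this digraph gives one of $G$. By~(i) and~\eqref{eq:changes}, all its in- and out-degrees are at least $\delta N'/4$.

Suppose that it has no Hamilton cycle. Apply Lemma~\ref{lem:KOT}, with $\nu$ small in terms of $\tau$ and $\sigma$. We obtain a set $S$ that violates expansion. Let $T$ be the set of paths with fewer than $\nu N'$ in-neighbors in $S$. Then $|S|,|T|\ge\tau N'/2$ and $|S|+|T|\ge(1-\nu)N'$. Delete from $S$ the at most $\sqrt\nu N'$ paths with more than $\sqrt\nu N'$ out-neighbors in $T$. Now $S$ and $T$ are nonempty, and
\begin{equation}\label{eq:large}
|S|+|T|\ge N'-\sigma N.
\end{equation}
Each member of $S$ has at most $\sigma N$ out-neighbors in $T$, and each member of $T$ has at most $\sigma N$ in-neighbors in $S$.

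Let $X:=S\cap F'$ and $Y:=T\cap F'$. By~(ii), $e(\widetilde X,\widetilde Y)\le2\sigma\le\gamma$. By~\eqref{eq:omega}, \eqref{eq:changes} and~\eqref{eq:large},
\begin{equation}\label{eq:XY}
(1-\gamma)N\le|X|+|Y|\le N+\epsilon p.
\end{equation}
So Lemma~\ref{lem:compact} and~(ii) give a pair $(S_0,T_0)\in\cP_0$ with
\[
|X\triangle F(S_0)|+|Y\triangle F(T_0)|\le2\zeta N.
\]

\emph{Step 5: the pair is trivial.} Say $S_0$ is null; the other case is symmetric. Then $|S|=sN$ with $s\le3\zeta$. By~\eqref{eq:changes} and~\eqref{eq:large}, $T$ contains all but $(s+\sigma)N+4p$ nodes of $F$. So the last node $u$ of each member of $S$ has at most $(s+2\sigma)N+4p$ neighbors in $F$, and hence $d(x_u)\le s+\delta/10$. As $d(x_u)\ge\delta/2$, we get $s\ge0.4\delta$ and $d(x_u)\le2s\le t_0$. Therefore
\[
sN\le Ng(2s)+o(N)+q\le(s/50+0.08\delta)N<sN,
\]
which is a contradiction.

\emph{Step 6: the pair is nontrivial.} Let $f:=1-\one_{S_0}-\one_{T_0}\in\cT_0$. The last node of a member of $S$ has at most $(\sigma+2\zeta)N$ neighbors in $F(T_0)$. By~(i), its coordinate lies in $S_0\cup B(S_0,T_0)$. Likewise, the first node of a member of $T$ has its coordinate in $T_0\cup B(T_0,S_0)$. By~\eqref{eq:closing}, \eqref{eq:changes} and~\eqref{eq:orient},
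\[
|S\setminus X|+|T\setminus Y|\le q-\tfrac12\cE'(f)+\epsilon p+26\epsilon p\le q-17\epsilon p.
\]
Adding~\eqref{eq:XY} and using $N+q\le N'+4\epsilon p$, we get $|S|+|T|\le N'-12\epsilon p$. This contradicts~\eqref{eq:large}.
\end{proof}

\subsection{On the lower bounds}\label{ssec:lower}

In this subsection, $W$ satisfies Conditions $A$, $B'$ and $D$, and $\kappa$ is given by Lemma~\ref{lem:compact}. Both proofs use the fact that favoring points of large degree creates slack in all tight inequalities at once.

\begin{proof}[Proof of item~3 of Theorem~\ref{thm:main}]
Take $\lambda=400$. For fixed $i$, we have $M_i\to\infty$ as $n\to\infty$. So Condition $B'$ and dominated convergence give $\ell=o(n)$. By Proposition~\ref{prop:cover} and~\eqref{eq:ell}, there are numbers $k_n$ such that
\[
\sqrt n\le k_n\le C\sqrt nJ(n),\qquad k_n=o(n),\qquad\bE\pc(G_{n'})\le k_n\quad\text{for }n/2\le n'\le n.
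\]
Let $\bar d:=\iint W>0$. Apply Proposition~\ref{prop:close} with $\epsilon:=\kappa/300$, $b:=\epsilon\bar d/2$ and $p:=16k_n/\epsilon$.

We change the law of the coordinates. Independently, each node is \emph{special} with probability $p/(4n)$. The coordinate of a special node has density $d/\bar d$, and the other coordinates are uniform. W.h.p., there are $(1+o(1))p/4$ special nodes. Condition on such a set of special nodes, and choose $F$ among the others.

Regard the special nodes as one-node paths. By the law of large numbers and Lemma~\ref{lem:compact}, w.h.p.\ their end measure gives each $f\in\cT_0$ a value at least $2\kappa p/5=120\epsilon p$, and gives each $B\in\cB$ mass at most $pb/\bar d=\epsilon p/2$. With probability at least $3/4$, the remaining nodes outside $F$ can be covered by at most $4k_n$ paths, which have at most $\epsilon p/2$ ends. In that case, $G-F$ has a cover by at most $p$ paths that satisfies~\eqref{eq:closing}. So, under the new law, $G$ is Hamiltonian with probability at least $1/2$ for large $n$.

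Under the new law, the coordinates are i.i.d.\ with density $1+t(d-\bar d)$, where $t:=p/(4n\bar d)$. The likelihood ratio with respect to the original law has second moment at most $(1+t^2)^n$. The Cauchy--Schwarz inequality gives $\Ph_n(W)\ge\frac14e^{-nt^2}$. Since $nt^2=O(J(n)^2)$ and $J\ge1$, item~3 follows.
\end{proof}

\begin{proof}[Proof of item~4 of Theorem~\ref{thm:main}]
Fix $a\in(0,1)$, and let $C$ be the constant of Proposition~\ref{prop:cover}. As $\lambda\to\infty$, we have $M_R\to\infty$ uniformly in $n$. Since $J$ is bounded, \eqref{eq:ell} lets us fix $\lambda$ such that $C\ell\le a^2\sqrt n/200$ for all large $n$. Apply Proposition~\ref{prop:close} with
\[
p:=3\lambda\sqrt n,\qquad\epsilon:=\frac{a}{300\lambda},\qquad b:=\frac{a}{400C\lambda},
\]
so that $100\epsilon p=a\sqrt n$ and $|F|=O(\sqrt n)$.

Now apply Proposition~\ref{prop:cover} to $G_n-F$. By Markov's inequality, $|\cE^{\rm exc}|\le a\sqrt n/200$ with probability at least $1-a$. The families $\cT_0$ and $\cB$ are finite. So, with probability at least $1-a-o(1)$, the cover has at most $p$ paths, $\cE(B)\le\epsilon p$ for all $B\in\cB$, and
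\[
\cE(f)\ge2\sum_{v\notin F}f(x_v)-a\sqrt n\qquad\text{for all }f\in\cT_0.
\]
Then~\eqref{eq:closing} holds as soon as $\sum_{v\notin F}f(x_v)\ge a\sqrt n$ for all $f\in\cT_0$. By the central limit theorem,
\[
\liminf_n\Ph_n(W)\ge\bP\big(\xi(f)>a\text{ for all }f\in\cT_0\big)-a.
\]

Let $\xi'(f):=\xi(f)-(2a/\kappa)\int f(x)d(x)\,dx$. The relative entropy of $(\xi'(f))_{f\in\cT_0}$ with respect to $(\xi(f))_{f\in\cT_0}$ is at most $\frac12(2a/\kappa)^2\|d\|_2^2$. By Pinsker's inequality, their laws are within total variation distance $a/\kappa$. By Lemma~\ref{lem:compact}, $\xi'(f)\ge0$ implies $\xi(f)\ge2a$. Therefore
\[
\liminf_n\Ph_n(W)\ge p^*-a/\kappa-a.
\]
Let $a\to0$. Together with item~1, this shows that $P_n(W)$ and $\Ph_n(W)$ both tend to $p^*$. Finally, $p^*>0$ by item~3, since $J$ is bounded.
\end{proof}

\section{Validation by Solvable Examples}\label{sec:examples}

In this section, we prove Theorem~\ref{thm:examples}. Split $[0,1]$ into three sets $X,Y,Z$ of measure $1/3$, and split $Z$ into sets $Z_1,Z_2,\dots$ of measures $r_1,r_2,\dots$. Let $W(x,y)=1$ if $x$ or $y$ lies in $Y$. Elsewhere let $W=0$, except on the squares $Z_k\times Z_k$, where it is specified below. Then $d\ge1/3$, and Conditions $A$ and $D$ hold. We write $n_X$ for the number of nodes with coordinates in $X$, and similarly for other sets.

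In a nontrivial tight pair $(S,T)$, both sets avoid $Y$. In all our examples, $e(S,T)=0$ implies $\mu(S\cap Z_k)+\mu(T\cap Z_k)\le r_k$, with equality only if one of the two terms is zero. Hence $\cT=\{\one_Y-\one_X\}$ up to null sets, and $p^*=1/2$.

\subsection{Validation of item~1}

Let $W=1$ on each $Z_k\times Z_k$. Then, for $M\ge3$,
\[
m(M)=\sum_kr_k(1-Mr_k)_+.
\]
For the lower bound, take $S=X\cup Z$, and let $T$ be the union of $X$ and the sets $Z_k$ with $r_k<1/M$. For the upper bound, use~\eqref{eq:weakduality} with $K=3$ between $X$ and $Y$, and $K=\min\{M,1/r_k\}$ on $Z_k\times Z_k$. The choice $r_k=\Theta(k^{-1/(1-\beta)})$ gives $m(M)=\Theta(M^{-\beta})$.

\subsection{Validation of items~2 and~3}

Keep $W=1$ on each $Z_k\times Z_k$. Let $O_n$ be the number of sets $Z_k$ that contain a coordinate, and let $O_n'$ be the number that contain exactly one or two. Deleting the nodes in $Y$, which are adjacent to all others, leaves $n_X+O_n$ disjoint cliques. A Hamilton cycle needs two edges from each clique to $Y$. A cycle cover needs them only for the cliques with at most two nodes. So, whenever $n_X,n_Y\ge2$,
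\begin{align*}
G_n\text{ is Hamiltonian}&\iff n_Y-n_X\ge O_n,\\
G_n\text{ has a cycle cover}&\iff n_Y-n_X\ge O_n'.
\end{align*}

Let $r_k=c/k^2$ for all large $k$. This is Karlin's occupancy scheme~\cite{Kar}. The expected number of sets with exactly $j\ge1$ coordinates is asymptotic to
\[
\int_0^\infty\frac{(cn/u^2)^j}{j!}e^{-cn/u^2}du=\sqrt{cn}\,\frac{\Gamma(j-1/2)}{2\,j!}.
\]
Thus $\bE O_n'\sim\frac58\sqrt{\pi cn}$, and similarly $\bE O_n\sim\sqrt{\pi cn}$. Multinomial counts are negatively associated, so the number of sets with at least $j$ coordinates has variance at most its mean. Hence $O_n$ and $O_n'$ have variances $O(\sqrt n)$. With $\xi_0\sim N(0,2/3)$, we obtain
\[
P_n(W)\to\bP\big(\xi_0\ge\tfrac58\sqrt{\pi c}\big),\qquad\Ph_n(W)\to\bP\big(\xi_0\ge\sqrt{\pi c}\big).
\]
As $c$ ranges over $(0,\infty)$, this proves item~2.

For item~3, let $r_k=c_k/k^2$ for large $k$. Here $c_k$ alternates between $1$ and $2$ on consecutive ranges $[k_j,k_{j+1})$, with $k_{j+1}/k_j\to\infty$. For any $\epsilon>0$, the indices outside $[\epsilon\sqrt n,\sqrt n/\epsilon]$ contribute $O(\epsilon\sqrt n)$ to $\bE O_n$. So, along $n=k_jk_{j+1}$, the probability $P_n(W)$ alternately approaches the limits found above for $c=1$ and $c=2$.

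\subsection{Validation of item~4}

Let $r_k=2^{-k}/3$. Split $Z_k$ into $X_k$ and $Y_k$, with $\mu(Y_k)-\mu(X_k)=s_k\in(0,r_k/2)$. On $Z_k\times Z_k$, let $W=0$ on $X_k\times X_k$ and $W=1$ elsewhere. Take $K=1/\mu(Y_k)$ between $X_k$ and $Y_k$, and $K=s_k/\mu(Y_k)^2$ on $Y_k\times Y_k$. This kernel has marginals $1$ on $Z_k$ and is at most $2/r_k$. Use it for each $k$ with $r_k\ge2/M$, together with $K=3$ between $X$ and $Y$. Then~\eqref{eq:weakduality} gives $m(M)\le4/M$.

A cycle cover requires
\[
n_Y\ge n_X\qquad\text{and}\qquad n_Y+n_{Y_k}\ge n_X+n_{X_k}.
\]
Let $q_{n,k}(s_k)$ be the probability of this event. It is continuous in $s_k$ and does not depend on the other $s_j$. By the central limit theorem, $q_{n,k}(0)$ tends to a limit strictly below $1/2$ as $n\to\infty$. So we can choose $n_k\ge k$ with $q_{n_k,k}(0)<1/2-\epsilon_{n_k}$, and then $s_k>0$ so small that the same inequality holds for $q_{n_k,k}(s_k)$. It follows that $P_{n_k}(W)\le1/2-\epsilon_{n_k}$ for every $k$. This completes the proof of Theorem~\ref{thm:examples}. \qed

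\section{Conclusions}\label{sec:conclusions}

For graphons that satisfy Conditions $A$, $B'$ and $D$, the probability of a cycle cover is decided by comparing the Hall profile $m(n)$ with $n^{-1/2}$. When the profile is smaller by a power of $n$, the probability tends to the Gaussian value $p^*$, as it does for step-graphons, although no general rate is available. When $m(n)=n^{-\beta+o(1)}$ with $\beta<1/2$, the probability decays like $\exp(-n^{1-2\beta+o(1)})$.

Our bounds leave a logarithmic gap at the transition. The limit is $p^*$ if $m(M)=O(M^{-1/2}(\log M)^{-3/2-\epsilon})$ for some $\epsilon>0$, and it is $0$ if $\sqrt M\,m(M)\to\infty$. Theorem~\ref{thm:examples} shows that other behavior occurs in between. We do not know whether the factor $\sqrt{\log M}$ can be removed from the definition of $J$.

\begin{thebibliography}{99}
\small

\bibitem{BCB} M.-A. Belabbas, X. Chen, and T. Ba\c{s}ar. On the $H$-property for step-graphons and edge polytopes. \emph{IEEE Control Systems Letters} 6 (2022).

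\bibitem{Bel} M.-A. Belabbas. Structural stability of systems and cycle covers in random graphs. arXiv:2610.01607.

\bibitem{BC} M.-A. Belabbas and X. Chen. Geometric characterization of the $H$-property for step-graphons. \emph{IEEE Transactions on Automatic Control} 69 (2024).

\bibitem{Chen} X. Chen. Hamiltonicity of step-graphons. arXiv:2510.02074.

\bibitem{GC} W. Gao and X. Chen. On the $H$-property for step-graphons: the residual case. 2025.

\bibitem{GHC} W. Gao, H. Hu, and X. Chen. Convergence rate of $H$-property for step-graphons. arXiv:2604.05138.

\bibitem{HHP} J. Hladk\'y, P. Hu, and D. Piguet. Tilings in graphons. arXiv:1606.03113.

\bibitem{HV} J. Hladk\'y and G. Viswanathan. Connectivity of inhomogeneous random graphs II. arXiv:2305.03607.

\bibitem{GHP} F. Garbe, J. Hladk\'y, and S. Piga. Hamiltonicity of inhomogeneous random graphs. Preprint, 2026. (Cited from memory; not used in any proof.)

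\bibitem{AKT} M. Ajtai, J. Koml\'os, and G. Tusn\'ady. On optimal matchings. \emph{Combinatorica} 4 (1984).

\bibitem{LS} T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. \emph{Combinatorica} 9 (1989).

\bibitem{Tal} M. Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.

\bibitem{BGKLMO} B. Barber, S. Glock, D. K\"uhn, A. Lo, R. Montgomery, and D. Osthus. Minimalist designs. \emph{Random Structures \& Algorithms} 57 (2020).

\bibitem{PT} S. Popov and A. Teixeira. Soft local times and decoupling of random interlacements. \emph{Journal of the European Mathematical Society} 17 (2015).

\bibitem{Posa} L. P\'osa. Hamiltonian circuits in random graphs. \emph{Discrete Mathematics} 14 (1976).

\bibitem{KOT} D. K\"uhn, D. Osthus, and A. Treglown. Hamiltonian degree sequences in digraphs. \emph{Journal of Combinatorial Theory, Series B} 100 (2010).

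\bibitem{Kar} S. Karlin. Central limit theorems for certain infinite urn schemes. \emph{Journal of Mathematics and Mechanics} 17 (1967).

\end{thebibliography}
\end{document}
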